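# The Worst-Case Risk of Cross-Validation Conformal Risk Control on Exchangeable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation conformal risk control (CV-CRC) outputs the union of $K$ leave-fold-out sets, at a threshold that keeps the cross-validated loss within a budget $\beta$. This paper studies how large the test risk can be when the data and the test point are only exchangeable. With two folds, the worst-case risk tends to $\min\{2\beta,1\}$ as the folds grow, whereas for i.i.d. data it tends to $\beta$. Hence no vanishing correction is valid, and the guarantee of Cohen, Park, Simeone and Shamai does not hold as stated. The same limit is obtained for every $K$ if the score is only invariant to reordering the folds and the examples within each fold. The construction uses i.i.d. inputs centered by their sample mean. In contrast, for fully permutation-invariant scores and $K\ge7$, the limit is $\beta$, so that the dummy fold of CV-CRC is asymptotically unnecessary. When a suitable Steiner system exists, a single dummy point suffices exactly.

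## I. Introduction

### A. Context and Motivation

Conformal prediction [2] and conformal risk control [3] do not need independent data. It is enough that the $N$ available examples and the test example be exchangeable. This covers sampling from a finite population, as well as symmetric preprocessing of all $N+1$ inputs.

Cohen et al. [1] proposed CV-CRC under this assumption. For a loss in $[0,1]$ and a target risk $\alpha$, it appends to the $K$ folds a dummy fold of maximal loss. This is equivalent to limiting the ordinary cross-validated loss to the budget
$$\beta_\alpha=\alpha-(1-\alpha)/K. \tag{1}$$
The correction does not decrease with $N$. With ten folds and $\alpha=0.1$, it leaves a budget of $0.01$. Since a larger budget gives smaller sets, we ask how large the budget can be.

### B. State of the Art

The proof in [1] embeds the test point in an unobserved fold of size $m=N/K$, a device also used by Barber et al. [4]. It therefore requires $N+m$ exchangeable points, which exchangeability of $N+1$ points does not provide. Gasparin [5, Theorem A.1] makes the stronger assumption explicit for cross-conformal prediction. We know of no earlier example showing that it matters.

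Using only $N+1$ exchangeable points, cross-conformal prediction has miscoverage at most about twice its nominal level [6]. The factor comes from averaging dependent p-values [7], [8]. In the leave-one-out case, it is attained by the jackknife+ and is removed by the more conservative jackknife-minmax [4], which is the scheme that CV-CRC generalizes.

Two negative results are related to ours. Bian and Barber [9] use sums over the training set to coordinate leave-one-out models and defeat training-conditional coverage. Moscovich and Rosset [10] show that unsupervised preprocessing can bias cross-validation. Neither concerns the marginal validity of a minmax scheme.

### C. Main Contributions

For fixed $K$ and $m\to\infty$, the worst-case risk at budget $\beta$ is as follows. The first row is standard, and the others are proved here.

| Data | Score | Folds | Worst-case risk |
|---|---|---|---|
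| i.i.d. | arbitrary | $K\ge2$ | $\beta$ |
| exchangeable | fold-invariant or arbitrary | $K\ge2$ | $\min\{2\beta,1\}$ |
| exchangeable | permutation-invariant | $K=2$ | $\min\{2\beta,1\}$ |
| exchangeable | permutation-invariant | $3\le K\le6$ | between $\beta$ and $\frac{K}{K-1}\beta$ |
| exchangeable | permutation-invariant | $K\ge7$ | $\beta$ |

We also find the exact finite-sample value for infinitely many pairs $(K,m)$.

Sec. II sets up the problem, Sec. III states the results, Sec. IV works out two examples, and Sec. V concludes. The theorems are proved in the appendices.

## II. Background

Let $z_i=(x_i,y_i)$, $i=1,\dots,N+1$, be exchangeable, with $N=Km$ and $K\ge2$. The last point is the test point. The others form folds $\mathcal D_1,\dots,\mathcal D_K$ of size $m$, and $\mathcal D_{-k}$ consists of all folds except the $k$-th. The loss $\ell(y,\Gamma)$ is normalized to $[0,1]$ and does not increase when $\Gamma$ grows.

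A nonconformity (NC) score defines the sets
$$\Gamma_\lambda(x|\mathcal D_{-k})=\{y:\mathrm{NC}((x,y)|\mathcal D_{-k})\le\lambda\}.$$
For a budget $\beta\in[0,1)$, let
$$\lambda_\beta=\inf\Big\{\lambda:\ \frac1N\sum_{k=1}^K\sum_{(x,y)\in\mathcal D_k}\ell\big(y,\Gamma_\lambda(x|\mathcal D_{-k})\big)\le\beta\Big\}. \tag{2}$$
We assume that the infimum is attained, which is automatic for the miscoverage loss $\mathbb 1(y\notin\Gamma)$. The *risk* is
$$\mathbb E\Big[\ell\Big(y_{N+1},\ \bigcup_{k=1}^K\Gamma_{\lambda_\beta}(x_{N+1}|\mathcal D_{-k})\Big)\Big]. \tag{3}$$
Theorem 1 of [1] asserts that (3) is at most $\alpha$ when $\beta=\beta_\alpha\ge0$ and the score is *permutation-invariant*, i.e., unaffected by the order of the training examples.

We call a score *fold-invariant* if it is unaffected by reordering the $K-1$ training folds, or the examples within a fold. This weaker symmetry is all that the argument of [1] uses. The two notions coincide for $K=2$. Denote by
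$$R^{\rm perm}_{K,m}(\beta)\le R^{\rm fold}_{K,m}(\beta)\le R^{\rm all}_{K,m}(\beta)$$
the suprema of (3) over exchangeable distributions, losses, and permutation-invariant, fold-invariant or arbitrary scores, respectively.

A score that ignores the training set and has no ties gives, under the miscoverage loss,
$$R^{\rm perm}_{K,m}(\beta)\ge\frac{\lfloor N\beta\rfloor+1}{N+1}\ge\beta-\frac1N. \tag{4}$$
For i.i.d. data, this is asymptotically the worst case. Indeed, the empirical loss of each fold converges to the risk of its model uniformly in $\lambda$, by the Dvoretzky–Kiefer–Wolfowitz inequality applied to the level sets of the loss. Since $\lambda_\beta$ is independent of the test point, (3) is at most $\beta+O(m^{-1/2})$.

## III. Worst-Case Risk of CV-CRC

### A. A Factor of Two

Under exchangeability, the folds can jointly reveal the test point, and the threshold can then depend on it. The first theorem measures the resulting loss.

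**Theorem 1.** *For all $K\ge2$, $m\ge1$ and $\beta\in[0,1)$,*
$$\min\{2\beta,1\}-\frac{K^2}{\sqrt m}-\sqrt{\frac{2\ln N}{N}}\ \le\ R^{\rm fold}_{K,m}(\beta)\ \le\ R^{\rm all}_{K,m}(\beta)\ \le\ \min\Big\{2\beta+\frac2{m+1},\,1\Big\}.$$
*The lower bound holds with the miscoverage loss, an absolute-residual score, and i.i.d. inputs centered by the mean of all $N+1$ of them. For $K=2$, it applies to $R^{\rm perm}_{2,m}(\beta)$.*

For miscoverage, the upper bound follows from the argument of [6]. The new part is the lower bound. In its construction, all $K$ models make the same prediction at the test input, so taking their union gives no protection.

Theorem 1 has three consequences.

1. With two folds, the largest asymptotically valid budget for a target $\alpha<1$ is $\alpha/2$. A non-vanishing correction is therefore necessary at every positive level.
2. With two folds and budget (1), the worst-case risk tends to $\min\{3\alpha-1,1\}$. Thus, for large $m$, **Theorem 1 of [1] fails under its stated hypotheses for every $\alpha\in(1/2,1)$.** At $\alpha=2/3$, the coverage can tend to zero.
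3. For fold-invariant scores, budget (1) fails for every $K$ once $2/(K+2)<\alpha<1$ and $m$ is large. For $K=20$ and $\alpha=0.2$, the worst-case risk tends to $0.32$.

These failures do not concern i.i.d. data or mixtures of i.i.d. data, which can always be extended by a further fold.

### B. Permutation-Invariant Scores with More Folds

For $K\ge3$, a permutation-invariant score cannot tell how its training set is divided into folds. This changes the answer.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $m\ge2$ and $\beta\in[0,1)$, with $\Delta=CK^3(\ln m/m)^{1/3}$.*

*(a) If $K\ge7$, then $R^{\rm perm}_{K,m}(\beta)\le\beta+\Delta$.*

*(b) If $K\ge3$, then*
$$R^{\rm perm}_{K,m}(\beta)\le\beta+\min\Big\{\frac{\beta}{K-1},\ \frac{2(1-\beta)}{(K-1)(K-2)}\Big\}+\Delta.$$

By (4) and part (a), the largest asymptotically valid budget for $K\ge7$ is $\alpha$ itself. Both the dummy fold and the restriction $K\ge1/\alpha-1$ of [1] can then be dropped. Part (b) restores the guarantee of [1], up to $\Delta$, for $K\ge5$ at all levels, and for $K\in\{3,4\}$ when $\alpha\le1/2$.

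The proof does not extend the sample. It shows instead that the calibration information of any $K-1$ folds is nearly independent of which held-out point is the test point. The test loss is then bounded by a sum of terms, each of which ignores one fold.

### C. A Single Dummy Point

A Steiner system $S(2,m+1,N+1)$ is a family of $(m+1)$-subsets of an $(N+1)$-set such that every pair of elements lies in exactly one member.

**Theorem 3.** *If an $S(2,m+1,N+1)$ exists, then*
$$R^{\rm perm}_{K,m}(\beta)\le\frac{N\beta+1}{N+1},$$
*with equality when $N\beta$ is an integer.*

The dummy fold can thus be replaced by one dummy point. The case $m=1$ is the leave-one-out result of [1], [4]. Projective planes give the cases in which $m$ is a prime power and $K=m+1$. For each fixed $m$, Wilson's theorem [11] gives all sufficiently large $K$ such that $m+1$ divides $K(K-1)$. For instance, with $N=90$, $K=10$ and $\alpha=0.1$, the budget rises from $0.01$ to $0.09$.

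## IV. Examples

Both examples use the miscoverage loss, a permutation-invariant score, and no inputs.

### A. Two Folds

Let $y_1,\dots,y_{2m+1}$ be a uniformly random ordering of $-m,\dots,m$, and set
$$\mathrm{NC}(y|\mathcal D^{\rm tr})=-\Big|y+2\sum_{y'\in\mathcal D^{\rm tr}}y'\Big|.$$
Take $\alpha=1-1/(3m)$. Then $\beta_\alpha=1-1/N$, and the threshold is the smallest validation score.

Let $\sigma_1,\sigma_2$ be the sums of the two folds. Since all labels sum to zero, both models give the test label the score $-|\sigma_1-\sigma_2|$. The score of a validation label is the same quantity after that label is swapped with the test label. Coverage therefore requires that no such swap increase $|\sigma_1-\sigma_2|$.

If $\sigma_1\ge\sigma_2$, this forces the test label to lie below all labels of $\mathcal D_1$ and above all labels of $\mathcal D_2$. The opposite case is symmetric. The coverage is hence at most
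$$\frac{2}{(2m+1)\binom{2m}{m}},$$
against the asserted $1/(3m)$. Already for $N=4$, these values are $1/15$ and $1/6$.

### B. Three Folds

A single dummy point can also fail for $K=3$. Let the labels be a uniformly random ordering of $N+1$ distinct values. Five are special, and are named $A$, $B$ and $i\in\mathbb Z_3$. Assign to each nonempty set of special labels a winner among its elements:

- The pairs $\{A,i\}$, $\{A,B\}$, $\{B,i\}$, $\{i,i+1\}$ are won by $A$, $B$, $i$, $i$, respectively.
- The triples $\{A,B,i\}$, $\{A,i-1,i\}$, $\{B,i,i+1\}$ are won by $A$, $i$, $i$, respectively.
- The four-element set omitting $d$ is won by a label that wins its pair with $d$.
- The remaining winners are arbitrary.

A label has score $1$ if it wins the set of special labels absent from the training set, and score $0$ otherwise. With $\beta=0$, a special test label is miscovered if it wins under all three models.

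As $m\to\infty$, the folds induce any given partition of the other four special labels into one, two or three classes with probability tending to $1/27$, $2/27$ or $2/27$. The test label wins in the following cases:

- one case with a single class;
- five cases with class sizes $3+1$;
- three cases with test label $i$ and classes $\{A,i-1\},\{B,i+1\}$;
- three cases with test label $i$ and classes $\{A,i-1\},\{B\},\{i+1\}$;
- three cases with test label $A$ and classes $\{B,i\},\{i-1\},\{i+1\}$.

Therefore $(N+1)R^{\rm perm}_{3,m}(0)\ge29/27-o(1)$, and the bound of Theorem 3 does not hold for all $(K,m)$ with $K\geq3$.

## V. Conclusion

For exchangeable data and large folds, the budget of CV-CRC must be halved with two folds, and needs no correction with seven or more. The latter statement depends on full permutation invariance. Our lower bounds use adversarial scores and do not describe typical learning algorithms.

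We have not determined the limiting risk for $3\le K\le6$, and we do not expect the rate in Theorem 2 to be sharp. It would also be of interest to know whether the bound of Theorem 3 holds for all $m$ once $K$ exceeds an absolute constant.

# Supplementary Material

## Appendix A: Proof of Theorem 1

### Lower bound

Let $\eta=\sqrt{\ln N/(2N)}$. We may assume $\beta>\eta$, since otherwise the bound is trivial. Put $\theta=\min\{2(\beta-\eta),1\}$.

*Data.* There is a random vector $V\in[0,1]^K$ with uniform coordinates and constant sum $K/2$ [12]. Explicitly, for $U$ uniform on $[0,1]$, concatenate pairs $(U,1-U)$ and, if $K$ is odd, one triple
$$\big(U,\ (U+\tfrac12)\bmod1,\ 1-(2U\bmod1)\big).$$
Let $(u(1),\dots,u(K))$ equal $\theta V$ with probability $\theta$, and $\theta\mathbf 1+(1-\theta)V$ otherwise. Its coordinates are uniform on $[0,1]$, and their sum is $K\theta/2$ with probability $\theta$. This is the extremal coupling for averages of p-values [7], [8]. Append an independent coordinate $u(0)\sim\mathrm{Bern}(1/2)$.

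Draw i.i.d. copies $u_1,\dots,u_{N+1}$, with sample mean $\bar u$. The data $x_i=u_i-\bar u$, $y_i=0$ are exchangeable.

*Score.* For $v_1,\dots,v_K\in\mathbb R^{K+1}$ with distinct coordinates $v_k(0)$, let $\rho_k\in\{1,\dots,K\}$ be the rank of $v_k(0)$, and define
$$\Phi(v_1,\dots,v_K)=\sum_{k=1}^K v_k(\rho_k).$$
In case of ties, set $\Phi=0$. This function is symmetric in its arguments. Given $K-1$ training folds with input sums $v_1,\dots,v_{K-1}$, predict
$$\hat y(x)=\exp\Phi\Big(v_1,\dots,v_{K-1},\ -x-\sum_{j<K}v_j\Big).$$
The score $|y-\hat y(x)|$ is fold-invariant.

*Risk.* Now let $v_k$ be the input sum of $\mathcal D_k$. Since all $N+1$ inputs sum to zero, every model gives the test point the score $s=\exp\Phi(v_1,\dots,v_K)$. The score of a validation point $i$ in fold $k$ is the same expression with $v_k$ replaced by $v_k+u_{N+1}-u_i$.

Let $E$ be the event that the numbers $v_k(0)$ differ pairwise by at least $2$. Each difference is distributed as $\mathrm{Bin}(2m,1/2)-m$, so
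$$\Pr(E^c)\le\binom K2\frac{3}{\sqrt{\pi m}}\le\frac{0.85K^2}{\sqrt m}.$$
On $E$, the replacement changes no rank and creates no tie. The score of point $i$ is then $s\exp\big(u_{N+1}(\rho_k)-u_i(\rho_k)\big)$. The number of validation scores that are at least $s$ therefore equals
$$Q=\sum_{k=1}^K\ \sum_{i\text{ in fold }k}\mathbb 1\big(u_i(\rho_k)\le u_{N+1}(\rho_k)\big).$$
If $E$ holds and $Q\le N\beta$, a threshold slightly below $s$ is feasible in (2), and the test point is miscovered.

Given $u_{N+1}$ and all coordinates $u_i(0)$, the count $Q$ is a sum of $N$ independent indicators, with mean $m\sum_{k=1}^K u_{N+1}(k)$. With probability $\theta$, this mean is $N\theta/2\le N(\beta-\eta)$. In that case, Hoeffding's inequality bounds the conditional probability of $Q>N\beta$ by $e^{-2N\eta^2}=1/N$. The risk is thus at least
$$\theta-\frac1N-\frac{0.85K^2}{\sqrt m}\ \ge\ \min\{2\beta,1\}-2\eta-\frac{K^2}{\sqrt m}.$$

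### Upper bound

Write $t$ for the test point, and call $S_k=\mathcal D_k\cup\{t\}$ the $k$-th *block*. For each $\lambda$, the losses of model $k$ on this block form a vector in $[0,1]^{m+1}$. Together with the all-zero and all-one vectors, these vectors are totally ordered coordinatewise.

Take the closure of this set, fill each gap with a line segment, and parametrize the resulting curve by the mean of its coordinates. This gives numbers $g_u(z,S_k)\in[0,1]$, nondecreasing in $u\in[0,1]$, with
$$\frac1{m+1}\sum_{z\in S_k}g_u(z,S_k)=u. \tag{5}$$
Put $G_k(u)=g_u(t,S_k)$. Permuting the block leaves $\mathcal D_{-k}$ unchanged, so exchangeability gives $\mathbb E\,G_k(u)=u$.

Let $F_k$ be the mean loss of model $k$ on $S_k$ at $\lambda_\beta$, and let $\ell^{\rm te}$ be the loss in (3). Monotonicity of the loss and (2) give
$$\ell^{\rm te}\le\min_kG_k(F_k),\qquad\frac1K\sum_kF_k\le\beta':=\frac{m\beta+1}{m+1}. \tag{6}$$
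If $2\beta'\le1$, then $\ell^{\rm te}\,(2\beta'-F_k)\le\int_0^{2\beta'}G_k(u)\,du$ for every $k$. Averaging over $k$ and taking expectations yields $\beta'\,\mathbb E\,\ell^{\rm te}\le2\beta'^2$. Hence $\mathbb E\,\ell^{\rm te}\le2\beta'$, which also holds trivially if $2\beta'>1$. ∎

## Appendix B: Proof of Theorem 2

We use (5), (6) and their notation. Condition on the multiset of the $N+1$ examples, treating repeated examples as distinct. Then $(t,\mathcal D_1,\dots,\mathcal D_K)$ is a uniformly random ordered partition of a fixed set.

By permutation invariance, every $(m+1)$-subset $S$ determines a model, trained on its complement. Thus $g_u(z,S)$ and the mean loss $F_\lambda(S)$ of this model on $S$ are defined for all such $S$.

Set $L=\lceil(m/\ln m)^{1/3}\rceil$ and $c=\beta'+1/L$. We may assume $c<1$, since otherwise both claims are trivial.

### The calibration path

A *step* is a pair $(S,l)$ with $l\in\{1,\dots,L\}$. The sets
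$$A_\lambda=\{(S,l):F_\lambda(S)>(l-1)/L\}$$
are nested, and contain $(S,l)$ whenever they contain $(S,l+1)$. We can therefore fix a total order of all steps in which every $A_\lambda$ is an initial segment and $(S,l)$ precedes $(S,l+1)$.

Traverse the steps of $S_1,\dots,S_K$ in this order. Starting from $(-c,\dots,-c)$, raise coordinate $k$ continuously by $1/L$ during each step of $S_k$. This defines a nondecreasing path $h(w)\in[-c,1-c]^K$, indexed by time $w$.

After the steps in $A_{\lambda_\beta}$, we have $h_k=\lceil LF_k\rceil/L-c$, and hence $\sum_kh_k\le0$ by (6). At the time $w^*$ at which $\sum_kh_k=0$, it follows that
$$\ell^{\rm te}\le\Lambda:=\min_kH_k\big(h_k(w^*)\big),\qquad\text{where }H_k(\xi):=G_k(c+\xi). \tag{7}$$

Let $h^j$ be the path with coordinate $j$ removed. Let $\Pi_j$ be the word obtained by listing the steps of the blocks $S_k$, $k\ne j$, in order, and recording only the index $k$ of each. This word determines the curve traced by $h^j$. The following lemma is proved in Appendix C.

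**Lemma 1.** *There is $\varepsilon=O\big(K^2(\ln m/m)^{1/3}\big)$ such that, for all $k\ne j$ and every function $\Psi$ with values in $[0,1]$,*
$$\Big|\mathbb E\,\Psi(S_k,t,\Pi_j)-\mathbb E\,\frac1{m+1}\sum_{z\in S_k}\Psi(S_k,z,\Pi_j)\Big|\le\varepsilon.$$

If $\omega\in[0,1]$ and $\xi\in[-c,1-c]$ are functions of $\Pi_j$, then Lemma 1 with $\Psi=\omega\,g_{c+\xi}(z,S)$, together with (5), gives
$$\big|\mathbb E\big[\omega\,(H_k(\xi)-c-\xi)\big]\big|\le\varepsilon\qquad(k\ne j). \tag{8}$$

### Proof of part (a)

For $a\in\mathbb R^{K-1}$ with sorted entries $a_{(1)}\le\dots\le a_{(K-1)}$, define
$$f^+(a)=a_{(1)}+\sum_{l\ge1}a_{(l)},\qquad f^-(a)=a_{(2)}+a_{(K-1)}+\sum_{l\ge2}a_{(l)}.$$
Both functions are continuous and coordinatewise nondecreasing, and $f^-\ge f^+$. Along $h^j$, both start negative and end positive. Define:

- $w_j$, the last time at which $f^+(h^j)=0$, and the point $q^j=h^j(w_j)$;
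- $p^j$, the first point of $h^j$ at which $f^-=0$, so that $p^j\le q^j$ coordinatewise;
- $P_j$, the indices of the two smallest entries of $q^j$, with ties broken by index;
- $b^j_k=\min\big\{q^j_k,\ \max\{p^j_k,p^j_{(2)}\}\big\}$ for $k\ne j$.

The quantities $q^j,p^j,P_j,b^j$ are functions of $\Pi_j$. We claim that, for every partition,
$$K\Lambda\le\sum_{j=1}^K\Big[\frac12\sum_{k\in P_j}H_k(q^j_k)+\frac1{2(K-3)}\sum_{k\ne j}\big(H_k(q^j_k)-H_k(b^j_k)\big)\Big]. \tag{9}$$

All differences in (9) are nonnegative. Let $j^*$ minimize $h_j(w^*)$. For $j\ne j^*$, we have
$$f^+(h^j(w^*))=h_{j^*}(w^*)-h_j(w^*)\le0.$$
Hence $w_j\ge w^*$, and
$$H_k(q^j_k)\ge\Lambda\qquad(j\ne j^*,\ k\ne j). \tag{10}$$
If also $w_{j^*}\ge w^*$, then (10) holds for all $j$, and (9) follows.

Otherwise, let $a=h(w_{j^*})$ and $\mu=\min_{k\ne j^*}a_k$. Then $\sum_ka_k\le0$ and $\mu+\sum_{k\ne j^*}a_k=0$, so $a_{j^*}\le\mu$. Let $i^*\ne j^*$ index a largest entry of $a$. For $i\notin\{j^*,i^*\}$, the vector $a^i=h^i(w_{j^*})$ satisfies
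$$f^-(a^i)=a^i_{(2)}+a_{i^*}+\sum_{k\ne i,j^*}a_k\ \ge\ \mu+\sum_{k\ne j^*}a_k=0.$$
Therefore $p^i\le a^i$. For $k\notin\{i,j^*\}$, this gives $p^i_k\le a_k$ and $p^i_{(2)}\le a^i_{(2)}\le a_k$, so that $b^i_k\le a_k=q^{j^*}_k$. With (10), we obtain
$$H_k(q^i_k)-H_k(b^i_k)\ge\Lambda-H_k(q^{j^*}_k).$$
For each $k\in P_{j^*}$, this holds for all $i\notin\{j^*,i^*,k\}$, and so for at least $K-3$ indices. Keep exactly $K-3$ of these differences for each such $k$, and discard all other differences. The right side of (9) is then at least
$$(K-1)\Lambda+\frac12\sum_{k\in P_{j^*}}H_k(q_k^{j^*})+\frac12\sum_{k\in P_{j^*}}\big(\Lambda-H_k(q_k^{j^*})\big)=K\Lambda,$$
which proves (9).

Now fix $j$ and drop it from the notation. By (8), the $j$-th bracket in (9) has expectation at most $c+\frac12\mathbb E\,T+O(K\varepsilon)$, where
$$T=q_{(1)}+q_{(2)}+\frac1{K-3}\sum_k(q_k-b_k).$$
It remains to show that $T\le0$.

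Since $f^+(q)=0$, we have $r:=-q_{(1)}=\sum_kq_k\ge0$. Since $f^-(p)=0$ is a sum of terms that are all at least $p_{(2)}$, we have $p_{(2)}\le0$. Let $d$ index a smallest entry of $p$. Then $b_k=p_k$ for $k\ne d$, while $b_d=\min\{q_d,p_{(2)}\}$. Using $f^-(p)=0$ again,
$$\sum_k(q_k-b_k)=r+p_{(K-1)}+\max\{p_{(2)}-q_d,0\}\le2r+q_{(K-1)}.$$
Moreover, $\sum_kq_k=r$ implies $(K-3)q_{(2)}+q_{(K-1)}\le2r$. Combining the two bounds,
$$T\le-r+\frac{4r}{K-3}\le0\qquad\text{for }K\ge7.$$
By (7) and (9), the risk is at most $c+O(K\varepsilon)$, as required.

### Proof of part (b)

The coordinates of $h$ first reach zero at distinct times. Let $[i]$ be the index of the $i$-th latest, and put
$$e_i=\mathbb E\,H_{[i]}(0)-c\in[-c,1-c].$$
Since $\sum_kh_k(w^*)=0$, we have $h_{[1]}(w^*)\le0$. By (7), the risk is at most $c+e_1$.

The index of the $i$-th latest coordinate of $h^j$ is a function of $\Pi_j$. It equals $[i]$ for $K-i$ values of $j$, and $[i+1]$ for the other $i$ values. Apply (8) with $\xi=0$ and with $\omega$ the indicator that this index is $k$. Summing over $j$ and $k$ gives
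$$|(K-i)e_i+i\,e_{i+1}|\le K^2\varepsilon,\qquad i=1,2.$$
Consequently,
$$e_1=-\frac{e_2}{K-1}+O(K\varepsilon)=\frac{2e_3}{(K-1)(K-2)}+O(K\varepsilon).$$
The bounds $e_2\ge-c$ and $e_3\le1-c$ complete the proof. ∎

## Appendix C: Proof of Lemma 1

By symmetry, take $k=1$ and $j=K$. Draw $t'$ uniformly from $\mathcal D_1$. For $1\le s\le K-1$, let $\Pi^{(s)}$ be the word computed from $S_1$, the blocks $\mathcal D_i\cup\{t'\}$ for $2\le i\le s$, and the blocks $\mathcal D_i\cup\{t\}$ for $s<i<K$. Thus $\Pi^{(1)}=\Pi_K$.

Swapping $t$ and $t'$ preserves the joint distribution and leaves $S_1$ unchanged. Hence
$$\mathbb E\,\Psi(S_1,t,\Pi^{(K-1)})=\mathbb E\,\Psi(S_1,t',\Pi_K).$$
The expected block average in the lemma is a convex combination of this quantity and $\mathbb E\,\Psi(S_1,t,\Pi_K)$. It therefore suffices to bound the change in $\mathbb E\,\Psi(S_1,t,\Pi^{(s)})$ from $s-1$ to $s$, and to sum over $s=2,\dots,K-1$.

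Condition on $\mathcal D_1\setminus\{t'\}$ and on all $\mathcal D_i$ with $i\notin\{1,s,K\}$. This fixes the set
$$X=\mathcal D_s\cup\mathcal D_K\cup\{t,t'\}$$
of size $2m+2$, in which $(t,t')$ is a uniform pair of distinct elements. Let $S$ be uniform among the $n=\binom{2m+2}{m+1}$ subsets of $X$ of size $m+1$. Given $(t,t')$, the blocks $\mathcal D_s\cup\{t\}$ and $\mathcal D_s\cup\{t'\}$ are distributed as $S$ conditioned, respectively, on
$$E=\{t\in S,\ t'\notin S\},\qquad E'=\{t'\in S,\ t\notin S\}.$$
These events satisfy $\Pr(E)=\Pr(E')\ge1/4$.

*Quantization.* Let $M=m^2$. For each $l$, sort the $n$ steps $(S,l)$ and cut the list into at most $M$ consecutive runs of size at most $\lceil n/M\rceil$. Let $W=W(S)$ record the runs containing the $L$ steps of $S$. It takes at most $M^L$ values, and its definition does not depend on $(t,t')$.

Fix $(t,t')$. The other $K-2$ blocks entering the word are now fixed. They have fewer than $KL$ steps, and none of them is a subset of $X$, because $m\ge2$. Call a run *split* if one of these steps lies between two of its members.

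For each $l$, at most $KL$ runs are split. A split run has at least two members, which forces $n>M$, so its size is at most $2n/M$. Thus $S$ has a step in a split run with probability at most $2KL^2/M$. Given $E$ or $E'$, this probability is at most $8KL^2/M$.

If $S$ has no step in a split run, then $W$ determines the word. So there is a function $\psi$ with values in $[0,1]$, depending on $(t,t')$, such that the conditional change is at most $16KL^2/M$ plus
$$\big|\mathbb E[\psi(W)|E]-\mathbb E[\psi(W)|E']\big|=\frac{\big|\mathbb E\big[(\psi(W)-\frac12)\big(\mathbb 1(t\in S)-\mathbb 1(t'\in S)\big)\big]\big|}{\Pr(E)}\le2(\delta_t+\delta_{t'}),$$
where $\delta_z=\mathbb E\,\big|\Pr(z\in S\,|\,W)-\frac12\big|$.

*Entropy bound.* We argue as in the entropic proof of Chang's inequality [13]. A Bernoulli($p$) variable has entropy at most $\ln2-2(p-\frac12)^2$. Subadditivity of entropy and Jensen's inequality therefore give
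$$(2m+2)\ln2-\ln(2m+3)\le\mathsf H(S)\le L\ln M+\sum_{z\in X}\big(\ln2-2\delta_z^2\big).$$
The average of $\delta_z^2$ over $X$ is hence at most $\big(L\ln M+\ln(2m+3)\big)/\big(4(m+1)\big)$. Averaging over $(t,t')$ and summing over $s$ proves the lemma with
$$\varepsilon=K\bigg(2\sqrt{\frac{L\ln M+\ln(2m+3)}{m+1}}+\frac{16KL^2}{M}\bigg)=O\big(K^2(\ln m/m)^{1/3}\big).\qquad∎$$

## Appendix D: Proof of Theorem 3

Condition on the multiset of examples, as in Appendix B. Place a uniformly relabeled copy of the Steiner system on it, and draw $t$ uniformly. The $K$ members containing $t$ partition the other points. Taken in random order and with $t$ removed, they generate folds with the correct distribution. It therefore suffices to bound the average loss over $t$ for a fixed copy of the system.

Each member $S$ determines a model trained on its complement. Let $J_z(\lambda)$ be the smallest loss on example $z$, at threshold $\lambda$, among the $K$ models whose members contain $z$. This function is nonincreasing in $\lambda$.

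Let $\lambda_t$ be the threshold (2) when $t$ is the test point. The test loss is at most $J_t(\lambda_t)$. Each $z\ne t$ is validated by the model of the unique member containing both $z$ and $t$, so
$$\sum_{z\ne t}J_z(\lambda_t)\le N\beta.$$
Let $t_0$ minimize $\lambda_t$. Then
$$\sum_tJ_t(\lambda_t)\le\sum_tJ_t(\lambda_{t_0})\le N\beta+1.$$
Dividing by $N+1$ proves the bound. Equality for integer $N\beta$ follows from (4). ∎
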